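\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\pref}{\succsim}
\newcommand{\dom}{\trianglerighteq}
\setenumerate[1]{label=\textup{(\roman*)},leftmargin=*}

\begin{document}

\title{Testing Top Monotonicity across Agendas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Top monotonicity guarantees a median voter theorem, but it can be lost or gained when alternatives are withdrawn. We ask on which agendas (subsets of a finite set of alternatives) a profile is top monotonic. We show that a profile of weak orders is top monotonic on every agenda if and only if it is top monotonic on every agenda of at most five alternatives. Sets of at most five alternatives also determine whether a single order serves all agendas. For linear orders four alternatives suffice, and all these bounds are tight. We obtain polynomial-time tests for both properties, and for whether every weak-order extension of a profile of partial orders is top monotonic. Finally, for linear orders we count the top monotonic agendas and find a largest one in polynomial time, whereas for weak orders finding a largest one is NP-hard even if every indifference class has at most two alternatives.
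\end{abstract}

\begin{keyword}
Social choice theory \sep domain restrictions \sep top monotonicity \sep forbidden subprofiles \sep computational complexity.\\
\emph{JEL}: C63 and D71
\end{keyword}

\maketitle

\section{Introduction}

Voters often form their preferences before it is known which alternatives will be available. Candidates withdraw, and projects turn out to be infeasible. The classical domain restrictions are unaffected by this: a \emph{single-peaked} or \emph{single-crossing} profile remains so on every \emph{agenda}, that is, on every nonempty subset of the alternatives.

Barber\`a and Moreno~\cite{BaMo11} introduced \emph{top monotonicity} as a common weakening of these restrictions. It allows ties, and it still yields a weak Condorcet winner and a median voter theorem. However, as Aziz~\cite{Aziz14} points out, it need not pass to subsets of the alternatives, and it does not exclude majority cycles below the top. For example, a profile of linear orders in which everybody ranks the same alternative first is top monotonic, whatever remains when that alternative is withdrawn.

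On the computational side, Aziz~\cite{Aziz14} expressed top monotonicity by non-betweenness constraints. He also proved that it is NP-complete to decide whether a profile of partial orders has a top monotonic extension. Magiera and Faliszewski~\cite{MaFa19} then gave a polynomial-time test for weak orders by a reduction to 2SAT. These results concern one agenda. Pierczy\'nski and Skowron~\cite{PiSk21} showed that for linear orders top monotonicity is equivalent to a condition they call single-top-crossing. They also introduced the \emph{recursive single-top-crossing} profiles, which satisfy the condition on every agenda, and proved that committee elections with such profiles have a nonempty core. We are not aware of an earlier efficient test for this class.

For linear orders, single-peaked and single-crossing profiles are characterized by finitely many forbidden subprofiles~\cite{BaHa11,BCW13}. Such characterizations may break down when ties are allowed~\cite{CoWa23}. Again for linear orders, a largest single-peaked agenda can be found in polynomial time~\cite{ELP17}, whereas the single-crossing version of this problem is NP-hard~\cite{BCW16}. See~\cite{ELP22} for a survey.

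We study the question: \emph{on which of its exponentially many agendas is a given profile top monotonic?} Throughout, the set of alternatives is finite.

\begin{itemize}
\item We first show that a profile of weak orders is top monotonic on all agendas if and only if it is top monotonic on those of size at most five. Sets of this size also decide whether one order works for all agendas. For linear orders the bound is four. All the bounds are tight, and both properties can be tested in polynomial time. In particular, so can the recursive single-top-crossing property.
\item We then show that one can decide in polynomial time whether \emph{every} extension of a profile of partial orders to weak orders is top monotonic. This contrasts with the hardness result of~\cite{Aziz14} for \emph{some} extension.
\item Finally, for linear orders we count the top monotonic agendas and find a largest one in polynomial time. For weak orders, finding a largest one is NP-hard even with indifference classes of size at most two.
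\end{itemize}

\section{Top monotonicity on agendas}

Let $N$ be a set of $n\ge 1$ voters and $A$ a set of $m$ alternatives. Unless stated otherwise, each voter $i$ has a weak order $\pref_i$ on $A$, with strict part $\succ_i$ and indifference part $\sim_i$. In examples we list alternatives from best to worst and put ties in braces. For an agenda $B$, let $t_i(B)$ be the set of best alternatives of voter $i$ in $B$. The elements of $T(B)=\bigcup_i t_i(B)$ are the \emph{tops} of $B$. In a linear order $>$, we say that $y$ is \emph{between} $x$ and $z$ if $x>y>z$ or $z>y>x$.

\begin{definition}[Top monotonic on an agenda~\cite{BaMo11}]
The profile is top monotonic on $B$ with respect to a linear order $>$ on $B$ if the following holds for $S=B$ and for every three-element set $S\subseteq T(B)$. Whenever $i,j\in N$, $x\in t_i(S)$, $y\in t_j(S)$, $z\in S$, and $y$ is between $x$ and $z$, we have
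\begin{equation}\label{eq:tm}
y\pref_i z \ \text{ if } z\in t_i(S)\cup t_j(S),\qquad y\succ_i z\ \text{ otherwise.}
\end{equation}
If such an order exists, the profile is top monotonic on $B$, and we call $B$ a top monotonic agenda.
\end{definition}

The original definition also asks that the top sets be finite unions of closed intervals. This is automatic for finite $A$.

\begin{definition}[Hereditarily and uniformly top monotonic]
A profile is hereditarily top monotonic if it is top monotonic on every agenda. It is uniformly top monotonic if there is a linear order on $A$ such that the profile is top monotonic on every agenda with respect to the restriction of that order.
\end{definition}

\begin{remark}
A top monotonic agenda has a weak Condorcet winner~\cite{BaMo11}. Hence the strict majority relation of a hereditarily top monotonic profile is acyclic.
\end{remark}

\begin{remark}
Uniform top monotonicity implies hereditary top monotonicity. Example~\ref{ex:separate} shows that the converse fails.
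\end{remark}

\section{Agendas and non-betweenness constraints}

We use non-betweenness constraints as in~\cite{Aziz14}, but we collect them from all triples of alternatives, whether or not these are tops.

\begin{definition}[Constraints and valid orders]
For distinct $x,y,z\in A$, we call $(y,\{x,z\})$ a constraint if there are voters $i,j$ such that, possibly after exchanging $x$ and $z$, one of the following holds:
\begin{align}
&x\succ_i y,\quad z\succ_i y, && y\pref_j x,\quad y\pref_j z; \tag{V}\label{V}\\
&x\succ_i y\sim_i z, && y\pref_j x,\quad y\succ_j z. \tag{I}\label{I}
\end{align}
A linear order on $S\subseteq A$ is valid if it does not put $y$ between $x$ and $z$ for any constraint $(y,\{x,z\})$ within $S$. The set $S$ is orderable if it has a valid order.
\end{definition}

Restrictions of valid orders are valid, and adding voters can only add constraints.

\begin{lemma}\label{lem:valid}
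Let $>$ be a linear order on an agenda $B$.
\begin{enumerate}
\item The profile is top monotonic on $B$ with respect to $>$ if and only if $>$ is valid on $T(B)$ and, for all $i\in N$, $x\in t_i(B)$, $y\in T(B)$ and $z\in B\setminus T(B)$,
\begin{equation}\label{eq:nontop}
y \text{ is between } x \text{ and } z\ \Longrightarrow\ y\succ_i z.
\end{equation}
\item The order $>$ is valid if and only if the profile is top monotonic on every agenda contained in $B$ with respect to the restriction of $>$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S=\{x,y,z\}$, with $y$ between $x$ and $z$, and let $x\in t_i(S)$ and $y\in t_j(S)$. Then \eqref{eq:tm} fails exactly if either $x\pref_i z\succ_i y$, or $x\succ_i y\sim_i z$ and $y\succ_j z$. Allowing $x$ and $z$ to be exchanged, we see that some instance of \eqref{eq:tm} fails on $S$ if and only if $(y,\{x,z\})$ is a constraint.

If \eqref{eq:tm} fails on an agenda $B'$ for $i,j,x,y,z$, then it fails on $S=\{x,y,z\}$, because $t_i(S)=t_i(B')\cap S$ and $t_j(S)=t_j(B')\cap S$. This proves (ii). It also shows that the instances of \eqref{eq:tm} with $S=B$ and $z\in T(B)$ follow from validity on $T(B)$. The other instances with $S=B$ are \eqref{eq:nontop}, which proves (i).
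\end{proof}

Thus the profile is uniformly top monotonic if and only if $A$ is orderable. The next two lemmas identify triples in which all valid orders behave alike.

\begin{lemma}\label{lem:opposed}
If $x\succ_i y\pref_i z$ and $z\succ_k y\pref_k x$, then $(x,\{y,z\})$ and $(z,\{x,y\})$ are constraints. Hence every valid order containing $x,y,z$ puts $y$ between $x$ and $z$.
\end{lemma}

\begin{proof}
Voter $i$ strictly prefers $x$ to both $y$ and $z$, while $z\succ_k x$ and $y\pref_k x$. So $(x,\{y,z\})$ is a constraint, by \eqref{V} if $y\succ_k x$ and by \eqref{I} otherwise. The other constraint is symmetric.
\end{proof}

Call $x$ a \emph{rival} of $y$ if some voter has $x\succ y$ and some voter has $y\pref x$. This relation need not be symmetric. Let $R(y)$ be the set of rivals of $y$.

\begin{lemma}\label{lem:rivals}
For distinct $x,z\in R(y)$, either $(y,\{x,z\})$ is a constraint, or both $(x,\{y,z\})$ and $(z,\{x,y\})$ are constraints.
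\end{lemma}

\begin{proof}
Suppose that no pair of voters satisfies \eqref{V}. If no voter has both $x\succ y$ and $z\succ y$, take a voter with $x\succ y$ and a voter with $z\succ y$. Otherwise no voter has both $y\pref x$ and $y\pref z$, and we take a voter with $y\pref z$ and a voter with $y\pref x$. In both cases the first voter has $x\succ y\pref z$ and the second has $z\succ y\pref x$. Now apply Lemma~\ref{lem:opposed}.
\end{proof}

Two alternatives are \emph{twins} if all voters are indifferent between them. If $y$ and $y'$ are twins, no constraint has the form $(y,\{y',z\})$. Placing twins consecutively therefore gives the following.

\begin{observation}\label{obs:twins}
A set is orderable if and only if a subset containing one member of each of its classes of twins is orderable.
\end{observation}

Next we show that transitivity need not be imposed when we look for a valid order. This idea underlies Gallai's theory of transitive orientations~\cite{Gall67}, and Magiera and Faliszewski~\cite{MaFa19} use it for a single agenda.

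\begin{lemma}\label{lem:signs}
A set $S$ is orderable if and only if there are signs $s(y,z)=-s(z,y)\in\{-1,1\}$, for distinct $y,z\in S$, such that
\begin{equation}\label{eq:signs}
s(y,x)=s(y,z)\quad\text{for every constraint $(y,\{x,z\})$ within $S$.}
\end{equation}
\end{lemma}

\begin{proof}
($\Rightarrow$) Given a valid order, put $s(y,z)=1$ exactly when $z>y$.

($\Leftarrow$) By Observation~\ref{obs:twins}, assume that there are no twins. Let $G$ be the graph on $S$ in which two alternatives are adjacent if at least one is a rival of the other. For adjacent alternatives, each is weakly preferred to the other by some voter. For non-adjacent alternatives, all voters have the same strict preference. If $(y,\{x,z\})$ is a constraint, then $yx$ and $yz$ are edges.

Direct the edge $yz$ from $y$ to $z$ if $s(y,z)=1$. If this orientation is acyclic, then any topological order is valid by \eqref{eq:signs}. Otherwise take a shortest directed cycle. It has no chord. By \eqref{eq:signs}, $(y,\{x,z\})$ is not a constraint for any three consecutive vertices $x,y,z$ on it.

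Suppose that the cycle has length at least four. Then $x$ and $z$ are non-adjacent, say with $x\succ z$ for all voters. Choose $i$ with $z\pref_i y$ and $j$ with $y\pref_j x$. Then $x\succ_i y$ and $y\succ_j z$, so \eqref{V} or \eqref{I} holds, a contradiction.

So the cycle is a triangle carrying no constraint. By Lemma~\ref{lem:rivals}, each vertex has at most one rival in the triangle. As there are three edges, we can name the vertices so that $y\in R(x)$, $z\in R(y)$ and $x\in R(z)$, and none of the converse relations holds. Now $y\in R(x)$ and $x\notin R(y)$ imply that all voters have $y\pref x$. Likewise all have $z\pref y$ and $x\pref z$. Hence $x,y,z$ are twins, a contradiction.
\end{proof}

\subsection{Characterizing orderable sets}

In general, an unsolvable system of sign equations need not contain a small unsolvable subsystem. Our main technical result is that the system \eqref{eq:signs} does.

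\begin{theorem}\label{th:five}
A set of alternatives is orderable if and only if all its subsets of size at most five are orderable. For profiles of linear orders, size at most four suffices.
\end{theorem}

\begin{proof}
Only sufficiency needs proof. We may assume that the set is $A$ and that there are no twins. We reduce \eqref{eq:signs} to a system with one unknown per alternative, and then show that the reduced system is solvable.

\medskip\noindent\emph{Step 1: a partial order.}
For distinct $y,z$, write $y\dom z$ if all voters have $y\pref z$. As there are no twins, this is a strict partial order. If $y\dom z$, call $x$ a \emph{witness} for $(y,z)$ if \eqref{I} holds as written for some voters $i,j$. In that case $x\in R(y)$ and $(y,\{x,z\})$ is a constraint. Witnesses have the following property:
\begin{equation}\label{eq:split}
\text{if $a\dom b\dom c$, every witness for $(a,c)$ is one for $(a,b)$ or for $(b,c)$.}
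\end{equation}
Indeed, let $x\succ_i a\sim_i c$, $a\pref_j x$ and $a\succ_j c$. Then $a\sim_i b\sim_i c$. If $a\succ_j b$, then $x$ is a witness for $(a,b)$. If $a\sim_j b$, then it is a witness for $(b,c)$.

Write $y\sqsupset z$ if $y\dom z$ and $(y,z)$ has no witness. By \eqref{eq:split}, $\sqsupset$ is a strict partial order. Let $H$ be its incomparability graph. Put
\[
D(y)=R(y)\cup\{z: y\dom z \text{ and $(y,z)$ has a witness}\},
\]
which is a disjoint union. Then $yz$ is an edge of $H$ if and only if $z\in D(y)$ and $y\in D(z)$. To check this, note that alternatives incomparable under $\dom$ are rivals of each other. If $y\dom z$ with a witness, then $z\in D(y)$ and $y\in R(z)$. If $y\sqsupset z$, then $z\notin D(y)$.

\medskip\noindent\emph{Step 2: one unknown per alternative.}
By Lemma~\ref{lem:rivals}, two rivals of $y$ are either on the same side of $y$ in all valid orders containing the three, or on opposite sides in all of them. Any three rivals together with $y$ form an orderable set. Hence there is a map $\varepsilon_y:R(y)\to\{-1,1\}$ that gives two rivals the same value exactly when they are on the same side.

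Extend $\varepsilon_y$ to $D(y)$ by putting $\varepsilon_y(z)=\varepsilon_y(x)$, where $x$ is a witness for $(y,z)$. This is well defined: if $x'$ is another witness, a valid order on $\{y,z,x,x'\}$ puts $x$, $z$ and $x'$ on the same side of $y$. We have
\begin{equation}\label{eq:eps}
x,z\in D(y)\ \text{ and }\ \varepsilon_y(x)=\varepsilon_y(z)\quad\text{for every constraint $(y,\{x,z\})$.}
\end{equation}
This is clear if $x,z\in R(y)$. Otherwise we may assume that \eqref{I} holds as written and that $z\notin R(y)$. Then $y\dom z$, and $x$ is a witness for $(y,z)$.

Give each edge $yz$ of $H$ the sign $w(yz)=-\varepsilon_y(z)\varepsilon_z(y)$. Suppose that we can find $\sigma:A\to\{-1,1\}$ with $\sigma(y)\sigma(z)=w(yz)$ on every edge. Put $s(y,z)=\sigma(y)\varepsilon_y(z)$ for $z\in D(y)$. If both $s(y,z)$ and $s(z,y)$ are defined, then $yz$ is an edge and their product is $-1$. So $s$ extends to an antisymmetric function on all pairs. It satisfies \eqref{eq:signs} by \eqref{eq:eps}, and $A$ is orderable by Lemma~\ref{lem:signs}.

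Call a cycle \emph{positive} if the product of its edge signs is $1$. By Harary's balance theorem~\cite{Hara53}, $\sigma$ exists if every cycle is positive. Since a chord splits a cycle into two shorter ones, it suffices to consider chordless cycles.

\medskip\noindent\emph{Step 3: chordless cycles have length three or four.}
This is a standard property of incomparability graphs, and we recall the proof. Let $v_1,\dots,v_r$ be a chordless cycle with $r\ge5$, in which $v_1$ is maximal under $\sqsupset$. Then $v_1\sqsupset v_{r-1}$. The vertices $v_2$ and $v_{r-1}$ are comparable, and $v_{r-1}\sqsupset v_2$ would give $v_1\sqsupset v_2$. So $v_2\sqsupset v_{r-1}$, and symmetrically $v_r\sqsupset v_3$. But $v_2$ and $v_r$ are comparable. This gives $v_2\sqsupset v_3$ or $v_r\sqsupset v_{r-1}$, a contradiction.

\medskip\noindent\emph{Step 4: cycles with few witnesses.}
Say that $S$ \emph{covers} a cycle if it contains the vertices of the cycle and, for each of its edges $yz$ with $y\dom z$, a witness for $(y,z)$. We claim that a cycle covered by an orderable set $S$ is positive.

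Take the signs $s$ of a valid order on $S$. By the definition of $\varepsilon_y$, each vertex $y$ of the cycle has a sign $\tau(y)$ such that $s(y,z)=\tau(y)\varepsilon_y(z)$ for all $z\in R(y)\cap S$. The same equation then holds for every $z\in S$ such that $(y,z)$ has a witness in $S$. So it holds for both neighbours of $y$ on the cycle. From $s(y,z)s(z,y)=-1$ we get $w(yz)=\tau(y)\tau(z)$ on each edge of the cycle, and the claim follows.

For linear orders there are no witnesses. Every chordless cycle is then covered by its own three or four vertices, which completes the proof in that case.

For weak orders, every triangle is covered by at most five alternatives. This is clear if at most two of its edges join alternatives comparable under $\dom$. Otherwise its vertices form a chain $a\dom b\dom c$, and by \eqref{eq:split} one witness serves two edges.

\medskip\noindent\emph{Step 5: chordless cycles of length four.}
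Name the vertices so that $a\sqsupset b$ and $c\sqsupset d$. The edges are $ac$, $cb$, $bd$ and $da$. Suppose that $y\dom z$ with $y\in\{a,b\}$ and $z\in\{c,d\}$. Then $a\dom d$. Since $(a,b)$ and $(c,d)$ have no witnesses, \eqref{eq:split} shows that every witness for $(a,d)$ is a witness for $(y,d)$, and then for $(y,z)$. Symmetrically, any witness for $(c,b)$ serves all edges with $y\dom z$, $y\in\{c,d\}$ and $z\in\{a,b\}$.

So the cycle is covered by at most five alternatives, unless $a\dom d$, $c\dom b$, and neither of these pairs has a witness on the cycle. In this remaining case, choose witnesses $x,x'$ and voters $i,j,k,l$ with
\begin{align*}
&x\succ_i a\sim_i d, && a\pref_j x,\quad a\succ_j d,\\
&x'\succ_k c\sim_k b, && c\pref_l x',\quad c\succ_l b.
\end{align*}

We first show that $c\sim_i a$. We have $c\pref_i d\sim_i a$, so suppose that $c\succ_i a$. As $c$ is not a witness for $(a,d)$, no voter has both $a\pref c$ and $a\succ d$. Voter $k$ has $a\pref_k b\sim_k c\pref_k d$, and therefore
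\[
x'\succ_k a\sim_k b\sim_k c\sim_k d.
\]
As $x'$ is not a witness for $(c,d)$, we get $c\sim_l d$. Then $a\pref_l d\sim_l c$, so $a\pref_l x'$ and $a\succ_l b$. Thus $x'$ is a witness for $(a,b)$, a contradiction.

Hence $x\succ_i a\sim_i c\sim_i d$. If $c\pref_j a$, then $x$ would be a witness for $(c,d)$. So $a\succ_j c$, and $(a,\{x,c\})$ is a constraint by \eqref{I}. Moreover $a\succ_j c\pref_j b$ and $x$ is not a witness for $(a,b)$, so $a\succ_i b$. By symmetry, $(c,\{x',a\})$ is a constraint, and altogether
\[
a\sim_i c\sim_i d\succ_i b,\qquad a\sim_k b\sim_k c\succ_k d.
\]
By \eqref{V}, these two voters give the constraints $(b,\{c,d\})$ and $(d,\{a,b\})$. Now \eqref{eq:eps} yields
\begin{align*}
\varepsilon_a(c)&=\varepsilon_a(x)=\varepsilon_a(d), & \varepsilon_b(c)&=\varepsilon_b(d),\\
\varepsilon_c(a)&=\varepsilon_c(x')=\varepsilon_c(b), & \varepsilon_d(a)&=\varepsilon_d(b).
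\end{align*}
The product of the four edge signs is therefore $(-1)^4=1$.
\end{proof}

\begin{remark}
For linear orders, a set $S$ with $T(S)=S$ is orderable exactly when the profile is single-peaked on $S$. This special case of Theorem~\ref{th:five} follows from Ballester and Haeringer~\cite{BaHa11}.
\end{remark}

\subsection{Characterizing hereditary and uniform top monotonicity}

It remains to deal with alternatives that are not tops. A \emph{blocking quadruple} in an agenda $B$ consists of $x,y,x',z\in B$ for which there are voters $i,j,k$ with $x\in t_i(B)$, $y\in t_j(B)$, $x'\in t_k(B)$ and
\[
x\succ_i z\pref_i y\pref_i x',\qquad x'\succ_k z\pref_k y\pref_k x,\qquad y\succ_j z.
\]

\begin{theorem}\label{th:char}
A profile is top monotonic on $B$ if and only if every subset of $T(B)$ of size at most five is orderable and $B$ has no blocking quadruple. For linear orders, five can be replaced by four.
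\end{theorem}

\begin{proof}
($\Rightarrow$) Take an order with respect to which the profile is top monotonic on $B$. It is valid on $T(B)$ by Lemma~\ref{lem:valid}. In a blocking quadruple, $y$ would lie between $x$ and $x'$ by Lemma~\ref{lem:opposed}. So it would lie between $z$ and one of them, say $x$. Since $z\notin t_i(B)\cup t_j(B)$, condition \eqref{eq:tm} would require $y\succ_i z$, which is false.

($\Leftarrow$) By Theorem~\ref{th:five}, $T(B)$ has a valid order, which we write from left to right. By \eqref{V}, no voter strictly prefers two tops to a third top lying between them. Each instance of \eqref{eq:nontop} involves only one alternative $z\notin T(B)$, so we may insert these alternatives independently.

Say that a top $y$ \emph{sends $z$ left} if $z\pref_i y$ for some voter $i$ who has an element of $t_i(B)$ to the left of $y$. Define \emph{sends $z$ right} symmetrically. Condition \eqref{eq:nontop} asks that $z$ lie to the left of all tops that send it left and to the right of all tops that send it right.

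Suppose that no such position exists. Then some $y$ sends $z$ left and some $y'$ sends $z$ right, where $y'$ is equal to or to the right of $y$. So there are $x\in t_i(B)$ to the left of $y$ and $x'\in t_k(B)$ to the right of $y'$ with
\[
x\succ_i z\pref_i y,\qquad x'\succ_k z\pref_k y'.
\]
The property of tops noted above gives $y'\pref_k y$, so $x'\succ_k z\pref_k y$. It then gives $y\pref_i x'$ and $y\pref_k x$. Any voter $j$ with $y\in t_j(B)$ has $y\succ_j z$, since $z$ is not a top. We have found a blocking quadruple, a contradiction.
\end{proof}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $q=5$ for profiles of weak orders and $q=4$ for profiles of linear orders.
\begin{enumerate}
\item A profile is hereditarily top monotonic if and only if it is top monotonic on every agenda of size at most $q$.
\item A profile is uniformly top monotonic if and only if its restriction to every agenda of size at most $q$ is uniformly top monotonic.
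\end{enumerate}
In neither statement can either value of $q$ be lowered.
\end{theorem}

\begin{proof}
Suppose that the profile is not top monotonic on $B$. Theorem~\ref{th:char} gives a set $S\subseteq B$ of size at most $q$ that is a non-orderable set of tops or a blocking quadruple. Since $t_i(B)\cap S\subseteq t_i(S)$ for all $i$, the same obstruction is present in the agenda $S$. This proves (i). Statement (ii) follows from Lemma~\ref{lem:valid}(ii) and Theorem~\ref{th:five}. Tightness follows from Examples~\ref{ex:four} and~\ref{ex:five}, in which every proper subset of $A$ is orderable but the profile is not top monotonic on $A$.
\end{proof}

\begin{example}\label{ex:four}
Consider the profile
\[
1:\ a,d,b,c\qquad 2:\ c,d,b,a\qquad 3:\ b,d,a,c.
\]
It has the blocking quadruple $(x,y,x',z)=(a,b,c,d)$. Each triple contains an alternative that nobody ranks last in it, namely $d$ if $d$ is present and $b$ otherwise. Putting that alternative in the middle gives a valid order.
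\end{example}

\begin{example}\label{ex:five}
Consider the profile
\begin{align*}
1&:\ \{a,b,c,d,e\} & 2&:\ a,\{b,c,d,e\} & 3&:\ \{a,b,c,d\},e\\
4&:\ a,b,\{c,d\},e & 5&:\ a,\{b,c\},d,e.
\end{align*}
All alternatives are tops. The constraints of type \eqref{V} say that the alphabetically last member of a triple is not its middle. Those of type \eqref{I} are
\[
(b,\{a,e\}),\quad (c,\{a,e\}),\quad (d,\{a,e\}),\quad (c,\{b,d\}).
\]
A valid order must have $e$ at one end and $a$ next to it, followed by $b,c,d$ in this order. That violates $(c,\{b,d\})$, so the profile is not top monotonic on $A$. The five subsets of size four have the valid orders $cbde$, $eacd$, $eabd$, $eabc$ and $cabd$.
\end{example}

\begin{example}\label{ex:separate}
The profile
\[
1:\ d,a,b,c\qquad 2:\ d,c,b,a\qquad 3:\ b,d,a,c
\]
is hereditarily top monotonic. An agenda containing $d$ has at most two tops, which we put at the ends, and the order $abc$ serves the other agendas. It is not uniformly top monotonic. By Lemma~\ref{lem:opposed}, $b$ must lie between $a$ and $c$, while both $(b,\{a,d\})$ and $(b,\{c,d\})$ are constraints.
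\end{example}

Repeated votes are irrelevant, so Theorem~\ref{th:main} characterizes both classes by finitely many forbidden subprofiles. Top monotonicity itself has no such characterization, as it is not hereditary. It is nevertheless determined by groups of boundedly many voters. We have not tried to optimize the constant.

\begin{corollary}\label{cor:voters}
A profile is top monotonic on $A$ if and only if the profile of every group of at most $25$ voters is top monotonic on $A$.
\end{corollary}

\begin{proof}
The obstructions in Theorem~\ref{th:char} persist when voters are added. A blocking quadruple needs three voters. For a non-orderable set of at most five tops, the system \eqref{eq:signs} has at most ten unknowns, and each equation links two of them. A minimal unsolvable subsystem is a cycle, so it has at most ten equations. Each equation needs two voters, and five further voters make the alternatives tops.
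\end{proof}

For linear orders, uniform top monotonicity turns out to describe a known family of Condorcet domains. Danilov, Karzanov and Koshevoy~\cite{DKK12} proved that a set of linear orders on $\{1,\dots,m\}$ is contained in a Condorcet domain of \emph{rhombus tiling type} if and only if, for all $x<y<z$, the alternative $y$ is never best or is never worst in $\{x,y,z\}$. By \eqref{V}, this says that the natural order is valid. Lemma~\ref{lem:valid} and Theorem~\ref{th:five} give the following.

\begin{corollary}
A profile of linear orders is uniformly top monotonic if and only if, after renaming the alternatives, it lies in a Condorcet domain of tiling type. This holds if and only if it holds for each restriction to at most four alternatives, with a separate renaming for each restriction.
\end{corollary}

\section{Complexity of testing top monotonicity across agendas}

We first test all agendas at once.

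\begin{theorem}\label{th:test}
Hereditary top monotonicity can be tested in time $O(nm^5)$ for weak orders and $O(nm^4)$ for linear orders. Uniform top monotonicity of weak orders can be tested in time $O(nm^3)$.
\end{theorem}

\begin{proof}
An agenda of size at most five carries a bounded number of distinct restricted votes. We collect them in time $O(n)$ and test the agenda in constant time. Theorem~\ref{th:main} now gives the first statement. In the same way we list all constraints in time $O(nm^3)$. The $O(m^3)$ equations \eqref{eq:signs} are then solved, or found unsolvable, by a graph search.
\end{proof}

Next we consider partial orders. A weak order \emph{extends} a strict partial order if it contains all its strict comparisons. Deciding whether some extension of a profile is top monotonic is NP-complete~\cite{Aziz14}. The universal version is tractable.

\begin{theorem}\label{th:partial}
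Given a profile of partial orders, one can decide in time $O(nm^5)$ whether all its extensions to weak orders are top monotonic on $A$.
\end{theorem}

\begin{proof}
For each agenda $S$ of size at most five, we decide whether some extension makes $S$ an obstruction of Theorem~\ref{th:char} for $B=A$.

A \emph{type} is a pair $(\rho,M)$, where $\rho$ is a weak order on $S$ and $M$ is either empty or the best class of $\rho$. A weak order on $A$ \emph{matches} $(\rho,M)$ if it restricts to $\rho$ and its best class contains $M$. Call a set of types \emph{bad} if it exhibits $S$ as a non-orderable set of tops or as a blocking quadruple, when each type is read as a voter with preferences $\rho$ who has the members of $M$ as tops in $A$. The number of sets of types is bounded by a constant.

If $S$ is an obstruction in an extension, then the types $(\pref_i|_S,\ t_i(A)\cap S)$ form a bad set, whose members are matched by distinct voters. Conversely, suppose that distinct voters have extensions matching the members of a bad set. Then $S$ is an obstruction however the other votes are extended, because an obstruction never requires that an alternative is \emph{not} a top.

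A partial order has an extension matching $(\rho,M)$ if and only if $\rho$ extends its restriction to $S$ and all members of $M$ are maximal in it. Necessity is clear. For sufficiency, take the digraph of the comparisons in the partial order and the strict comparisons in $\rho$, and contract each class of $\rho$. By transitivity, a path of the partial order between two members of $S$ descends strictly in $\rho$, so this digraph is acyclic. If $M$ is nonempty, it is a source. A topological order, starting with $M$ if $M$ is nonempty, gives the extension.

We compute all transitive closures and maximal elements in time $O(nm^3)$. For each $S$, it remains to solve a constant number of bipartite matching problems between a constant number of types and the $n$ voters. This takes time $O(n)$.
\end{proof}

If not all agendas are top monotonic, we may ask how many are, and how few alternatives must be withdrawn to reach one. Hitting the obstructions is not enough, because a withdrawal may create new tops. As in the single-peaked case~\cite{ELP17,Prze16}, we use dynamic programming. Here we build only the sequence of tops, and show that the alternatives it excludes can be counted from its consecutive triples.

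\begin{theorem}\label{th:largest}
For profiles of linear orders, a largest top monotonic agenda can be found in time $O(nm^3+m^4)$, and the top monotonic agendas can be counted in polynomial time.
\end{theorem}

\begin{proof}
Let $\bot$ be a dummy that everybody ranks last. For $v\in A$ and $u,w\in A\cup\{\bot\}$, call $(u,v,w)$ \emph{admissible} if some voter has $v\succ u$ and $v\succ w$, and no voter has $u\succ v$ and $w\succ v$. A \emph{spine} is a sequence $y_1,\dots,y_r$ in $A$, with $r\ge 1$, such that all triples $(y_{l-1},y_l,y_{l+1})$ are admissible, where $y_0=y_{r+1}=\bot$.

Along a spine, each voter's preference rises strictly to a peak and then falls strictly. Each position is the peak of some voter, so the entries are distinct. Thus the spines are exactly the valid orders of the agendas $Y$ with $T(Y)=Y$. By Lemma~\ref{lem:opposed}, applied to voters whose peaks are the outer members of a triple, such an order is unique up to reversal.

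Define
\[
F(u,v)=\{z\in A: z\succ_i u\succ_i v\text{ for some voter } i\}.
\]
Fix a spine with set of entries $Y$, and put $P_l=F(y_l,y_{l+1})$ and $Q_l=F(y_l,y_{l-1})$. Then $z\in P_l$ if and only if $z$ is preferred to $y_l$ by a voter whose peak has index at most $l$. The same holds for $Q_l$ with index at least $l$. Hence
\[
\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_r,\qquad Q_1\supseteq\dots\supseteq Q_r.
\]
Let $K=\bigcup_{l=1}^r(P_l\cap Q_l)$. It is disjoint from $Y$, since $y_h\in P_l$ implies $h<l$ and $y_h\in Q_l$ implies $h>l$. Considering the first $l$ with $z\in P_l$, we obtain
\begin{equation}\label{eq:cost}
|K|=\sum_{l=1}^r\bigl|(P_l\setminus P_{l-1})\cap Q_l\bigr|.
\end{equation}

Say that an agenda $B$ \emph{belongs} to the spine if $T(B)=Y$ and the profile is top monotonic on $B$ with respect to an order extending the spine. We claim that $B$ belongs to the spine if and only if $Y\subseteq B\subseteq A\setminus K$.

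Suppose that $B$ belongs to the spine and that $z\in B\cap P_l\cap Q_l$. A voter who prefers $z$ to $y_l$ does not have peak $y_l$, because her peak is her top in $B$. So there are such voters with peaks on both sides of $y_l$. Wherever $z$ is placed, \eqref{eq:nontop} fails for one of them, a contradiction.

Conversely, let $Y\subseteq B\subseteq A\setminus K$. An alternative that a voter prefers to her peak lies in $K$, so $T(B)=Y$. For $z\in B\setminus Y$, every index $l$ with $z\in Q_l$ is smaller than every index $l$ with $z\in P_l$. Insert $z$ after the entries with indices of the first kind and before those with indices of the second kind. Then \eqref{eq:nontop} holds, and the claim follows from Lemma~\ref{lem:valid}.

Now form a digraph on ordered pairs. For each admissible triple $(u,v,w)$, it has an arc from $(u,v)$ to $(v,w)$ of length
\[
\bigl|(F(v,w)\setminus F(u,v))\cap F(v,u)\bigr|.
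\]
The digraph is acyclic, since in a cyclic sequence a voter's worst entry is below both its neighbours. Spines correspond to paths from a node $(\bot,\cdot)$ to a node $(\cdot,\bot)$, and by \eqref{eq:cost} the length of the path is $|K|$. Every top monotonic agenda belongs to a spine, so a shortest path gives a largest one, namely $A\setminus K$. The sets $F(u,v)$ and the admissible triples take time $O(nm^3)$, the lengths $O(m^4)$, and the shortest path $O(m^3)$.

Exactly $2^{m-r-|K|}$ agendas belong to a spine. We sum this over all spines by dynamic programming, giving an arc of length $\lambda$ the multiplicative weight $2^{-1-\lambda}$ and multiplying the total by $2^m$. A top monotonic agenda is counted once if it has one top, and twice otherwise. Adding the contribution of the spines with $r=1$ again and halving gives the required number.
\end{proof}

The restriction to linear orders is essential unless $\mathrm{P}=\mathrm{NP}$.

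\begin{theorem}\label{th:hard}
Deciding whether a profile of weak orders has a top monotonic agenda of at least a given size is NP-complete, even if every indifference class has at most two alternatives.
\end{theorem}

\begin{proof}
An agenda and an order on it form a certificate. We reduce from \textsc{Vertex Cover}~\cite{Karp72}. Let $(V,E)$ be a graph with $E\neq\emptyset$. The alternatives are the vertices and four alternatives $a_e,b_e,c_e,d_e$ for each edge $e$. Fix an \emph{axis} that lists, from left to right, the groups $a_e,b_e,c_e,d_e$ one edge after another, and then the vertices. There are three kinds of voters.

\begin{itemize}
\item For each set $Q$ of the form $\{a_e,b_e\}$, $\{c_e,d_e\}$ or $\{v\}$ with $v\in V$, voter $p_Q$ has best class $Q$. She then ranks the alternatives to the right of $Q$ from left to right, followed by those to the left of $Q$ from right to left.
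\item Let $e=\{v,u\}$, with $v$ to the left of $u$. Let $X$, $Y$ and $Z$ list, from left to right, the alternatives strictly between $d_e$ and $v$, strictly between $v$ and $u$, and to the right of $u$. Let $W$ list those to the left of $a_e$ from right to left. There are two voters
\begin{align*}
i_e&:\ X,\ v,\ \{c_e,d_e\},\ Y,\ u,\ \{a_e,b_e\},\ Z,\ W\\
j_e&:\ X,\ d_e,\ v,\ c_e,\ Y,\ b_e,\ u,\ a_e,\ Z,\ W.
\end{align*}
\item Voter $h$ ranks all alternatives from right to left, except that $b_e$ and $c_e$ are exchanged for every $e$.
\end{itemize}

Because of the voters $p_Q$, we have $T(B)=B$ for every agenda $B$. By Lemma~\ref{lem:valid}, an agenda is therefore top monotonic if and only if it is orderable. We claim that the graph has a vertex cover of size at most $k$ if and only if deleting at most $|E|+k$ alternatives leaves an orderable set.

($\Leftarrow$) For an edge $e=\{v,u\}$ as above, none of the triples
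\[
\{a_e,b_e,u\},\qquad \{b_e,c_e,d_e\},\qquad \{c_e,d_e,v\}
\]
is orderable. Indeed, as all alternatives are tops, \eqref{V} excludes from the middle any alternative that some voter ranks strictly last in the triple. In the first triple, $u$ is last for $p_{\{a_e,b_e\}}$ and $a_e$ is last for $j_e$, while $i_e$ and $j_e$ exclude $b_e$ by \eqref{I}. The third triple is analogous. In the second, $b_e$, $c_e$ and $d_e$ are last for $j_e$, $h$ and $p_{\{a_e,b_e\}}$ respectively.

So at least one alternative is deleted from the group of each edge, and at least two if neither endpoint of the edge is deleted. The deleted vertices, together with one endpoint of each edge that they do not cover, form a vertex cover of size at most $k$.

($\Rightarrow$) Let $C$ be a vertex cover of size at most $k$. Delete $C$. For each edge $e=\{v,u\}$ as above, delete $c_e$ if $u\in C$, and delete $b_e$ otherwise. We show that the axis is valid on the remaining set $B$.

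On $B$, voter $h$ ranks the alternatives from right to left. For every other voter, each union of initial indifference classes is an interval of the axis. So no constraint of type \eqref{V} is violated.

For type \eqref{I}, let $x,y,z\in B$ with $x\succ_i y\sim_i z$ and $y$ between $x$ and $z$. Then $i=i_e$ for some $e$, and $x$ is to the right of both $y$ and $z$. There are two cases.
\begin{enumerate}
\item $(z,y)=(c_e,d_e)$. Since $c_e$ remains, $u\notin C$. So $v$ is deleted and $x\in X$.
\item $(z,y)=(a_e,b_e)$. Since $b_e$ remains, $c_e$ and $u$ are deleted. So $x\in X\cup\{v,d_e\}\cup Y$.
\end{enumerate}
Let $j$ be a voter with $y\succ_j z$. If $j=j_e$, then $x\succ_j y$ in both cases. Otherwise $j$ is $h$, or a voter $p_Q$ with $Q$ to the right of $y$, or one of $i_{e'},j_{e'}$ for an edge $e'$ placed after $e$. Each of these voters prefers to $y$ all members of $B$ to the right of $y$. So $x\succ_j y$ always holds, and no constraint of type \eqref{I} is violated.
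\end{proof}

\section{Conclusion}

We examined how top monotonicity depends on the agenda. Whether it holds on all agendas, with separate orders or with a common one, is decided by sets of at most five alternatives for weak orders and at most four for linear orders. This gives polynomial-time tests for both properties, and for top monotonicity of all extensions of a profile of partial orders. A largest top monotonic agenda can be found in polynomial time for linear orders, but the problem is NP-hard once pairs of alternatives may be tied. We leave open the best constant in Corollary~\ref{cor:voters}, and whether the exponents in Theorems~\ref{th:test} and~\ref{th:partial} can be lowered.

\end{document}
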